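# The Cost of a Remote Starting Point for Gradient-Dominated Nonlinear Equations with Bounded Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu et al. (2021) saturate the Levenberg–Marquardt parameter so that a large initial residual does not slow the method down. We determine how much any method can gain at a remote starting point. Suppose that $F$ and its Jacobian $J$ are globally Lipschitz, with constants $L_2$ and $L_1$, and that $\|J^TF\|\ge\sigma\|F\|$ everywhere. Put $\kappa=L_2/\sigma$ and $h=L_1\|F(x_0)\|/\sigma^2$. For $\kappa$ above an absolute constant and $h\ge h_0(\kappa)$, the worst-case number of evaluations, over all dimensions, needed to reach $\|F\|\le\sigma^2/L_1$ is
$$h\exp\big(-\Theta(\sqrt{\ln h}/\kappa)\big).$$
The upper bound is attained by a deterministic Levenberg–Marquardt method with extrapolation that uses the three constants. The lower bound holds for all deterministic and randomized methods, already for a single equation.

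## 1. Introduction

We study the system
$$F(x)=0, \tag{1}$$
where $F:\mathbf R^n\to\mathbf R^m$ is continuously differentiable with Jacobian $J$. All norms are Euclidean or operator norms. The Levenberg–Marquardt (LM) method [1, 2] takes the steps
$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}J_k^TF_k,\qquad F_k=F(x_k),\quad J_k=J(x_k).$$

Under a local error bound, quadratic convergence holds for $\lambda_k=\|F_k\|^2$ [3], for $\lambda_k=\|F_k\|^\delta$ with $1\le\delta\le2$ [4], and for $\lambda_k=\|J_k^TF_k\|$ [5]. Far from the solutions these parameters are large and the steps are short. Amini et al. [6] therefore used a multiple of $\|F_k\|/(1+\|F_k\|)$. Wu et al. [7] combined saturated powers of $\|F_k\|$ and $\|J_k^TF_k\|$ with a nonmonotone ratio test. In their experiments, multiplying the starting point by ten usually adds only a few iterations, but their theory does not bound this growth. What is the least growth that any parameter rule, or any method, can guarantee?

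We answer this question under the conditions
$$\|J(x)-J(x')\|\le L_1\|x-x'\|,\qquad \|F(x)-F(x')\|\le L_2\|x-x'\|, \tag{2}$$
$$\|J(x)^TF(x)\|\ge\sigma\|F(x)\|. \tag{3}$$
Condition (2) is Assumption 1 of [7]. Condition (3), gradient domination, is the global form of an inequality that the local error bound gives near a solution. It excludes stationary points that are not solutions, and it allows singular Jacobians and nonisolated solutions. Set
$$\kappa=L_2/\sigma,\qquad h=L_1\|F(x_0)\|/\sigma^2 .$$
The *global phase* is the task of finding $x$ with $\|F(x)\|\le\sigma^2/L_1$. An *evaluation* computes $F$ and $J$ at one point.

For Jacobians of uniformly full row rank, Nesterov [8] and Polyak and Tremba [9] complete the global phase with $O(h)$ evaluations. Yudin and Gasnikov [10] obtain this bound under (3). They also prove an $\Omega(h)$ lower bound for methods that move in the span of the observed Jacobian rows. This strengthens a bound of Shi and Wang, discussed in [10], that requires regularity only at the query points. These results place no bound on $\|J\|$, so they do not determine the complexity under (2). Lower bounds for the related task of finding Goldstein stationary points of nonsmooth functions are given in [11]; they are not used here.

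We prove that, for $\kappa\ge\kappa_0$ and $h\ge h_0(\kappa)$, the worst-case cost of the global phase over all dimensions lies between
$$h\exp(-C\sqrt{\ln h}/\kappa)\quad\text{and}\quad h\exp(-c\sqrt{\ln h}/\kappa).$$
Here $\kappa_0$, $C$ and $c$ are absolute constants. Thus the linear bound can be beaten when the Jacobian is bounded. However, no method achieves $O(h^{1-\varepsilon})$ for a fixed $\kappa\ge\kappa_0$, and logarithmic growth is impossible in the worst case.

The upper bound uses the fact that a path of bounded speed is nearly straight at most scales, as in Jones [12]. The role of $\sqrt{\ln h}$ recalls Bourgain's embedding of trees [13]. The lower bound uses chain functions and random rotations as in Carmon et al. [14], a cutoff adapted from Arjevani et al. [15], and Lasry–Lions regularization [16]. Its new ingredient is the set $\mathcal A$ of Section 3.

Section 2 gives the algorithm and its complexity. Section 3 constructs the hard function, and Section 4 proves the lower bound. Section 5 concludes. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

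## 2. The Extrapolated Algorithm and Global Complexity

**Assumption 1.** Conditions (2) and (3) hold on all of $\mathbf R^n$, with $\kappa\ge1$.

Replacing $F(x)$ by $(L_1/\sigma^2)F(\sigma x/L_1)$, we may assume $\sigma=L_1=1$. Then $f=\|F\|$ is $\kappa$-Lipschitz and $f(x_0)=h$. At a point with $F(x)\ne0$ we use the step
$$d(x)=-(J^TJ+\|J^TF\|I)^{-1}J^TF. \tag{4}$$

**Lemma 1.** *Under Assumption 1, $\|d(x)\|\le1$ and*
$$f(x+d(x))\le f(x)-\frac{f(x)}{2(\kappa^2+f(x))}.$$

*Proof.* Put $\lambda=\|J^TF\|\ge f$. The first claim follows from (4). As in [10, Lemma 2],
$$f(x+d)\le\|F+Jd\|+\tfrac12\|d\|^2\le\frac f2+\frac{\|F+Jd\|^2+\lambda\|d\|^2}{2f}.$$
The last numerator equals $f^2-F^TJ(J^TJ+\lambda I)^{-1}J^TF$. This is at most $f^2-\lambda^2/(\kappa^2+\lambda)\le f^2-f^2/(\kappa^2+f)$. □

Let $K=\lceil\log_2(16h)\rceil$ and $\beta=1/(13\kappa\sqrt K)$. A move from $x$ to $x'$ that used $N$ LM steps receives, at level $j$, the score
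$$Q_j(x,x',N)=\frac{f(x)-f(x')}{2^j}-\frac{\|x'-x\|^2}{16\cdot4^j}-\frac{N^2}{16\cdot4^j(1-\beta/2)^j}.$$
The threshold at level $j$ is $q_j=\frac18-\frac j{16K}$.

> **Algorithm 1: An extrapolated Levenberg–Marquardt algorithm.**
>
> *Step 1.* Call Advance$(K,x_0)$. Abandon the call as soon as an evaluated point, including $x_0$, satisfies $f\le\kappa^2$.
>
> *Step 2.* From that point, take steps (4) until $f\le1$.
>
> *Procedure* Advance$(j,x)$:
>
> (a) If $j=0$, evaluate at $x+d(x)$ and return $(x+d(x),1)$.
>
> (b) Set $(x',N_1)=\text{Advance}(j-1,x)$.
>
> (c) Evaluate at $\hat x=2x'-x$. If $Q_j(x,\hat x,N_1)\ge q_j$, return $(\hat x,N_1)$.
>
> (d) Set $(x'',N_2)=\text{Advance}(j-1,x')$ and return $(x'',N_1+N_2)$.

**Lemma 2.** *If Advance$(j,x)$ returns $(\bar x,N)$, then $\|\bar x-x\|\le2^j$ and $Q_j(x,\bar x,N)\ge q_j$.*

*Proof.* The first claim follows by induction. For $j=0$, Lemma 1 and $f(x)>\kappa^2$ give $Q_0\ge\frac14-\frac1{16}-\frac1{16}=q_0$. For $j\ge1$, only a return from (d) needs proof.

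Put $v_1=(x'-x)/2^{j-1}$, $v_2=(x''-x')/2^{j-1}$ and $b=\|v_1-v_2\|/2$. Let $Q'=Q_j(x,x'',N_1+N_2)$ and $\hat Q=Q_j(x,\hat x,N_1)$. Let $\bar Q\ge q_{j-1}$ be the mean score of the two subcalls. We have $\|\hat x-x''\|=2^jb$ and
$$\Big\|\frac{v_1+v_2}2\Big\|^2=\frac{\|v_1\|^2+\|v_2\|^2}2-b^2,\qquad \|v_1\|^2\le\frac{\|v_1\|^2+\|v_2\|^2}2+2b.$$
Also,
$$(1-\beta)(N_1+N_2)^2+\beta N_1^2\le2(1-\beta/2)(N_1^2+N_2^2).$$
Therefore
$$(1-\beta)Q'+\beta\hat Q\ge\bar Q+\frac{b^2}{32}-\frac98\beta\kappa b\ge q_{j-1}-\frac{81}8\beta^2\kappa^2\ge q_j.$$
The test in (c) failed, so $\hat Q<q_j$. Hence $Q'\ge q_j$. □

**Theorem 1.** *Under Assumption 1, for $h\ge2$, Algorithm 1 completes the global phase within*
$$C\sqrt\kappa\;h\ln h\;\exp\Big(-\frac{\sqrt{\ln h}}{52\kappa}\Big)+C\kappa^2\ln(2\kappa)$$
*evaluations.*

*Proof.* If the call at level $K$ returned, Lemma 2 would give a decrease of at least $2^K/16\ge h$. So this call is abandoned.

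In a completed call at level $j$, the score is positive and its first term is at most $\kappa$. Such a call therefore uses at most $4\sqrt\kappa\,(2\sqrt{1-\beta/2})^j$ LM steps. When Step 1 ends, every open call has at most one completed subcall. Summing over $j<K$, the number of LM steps is at most
$$1+8\sqrt\kappa\;2^K\exp(-\beta K/4).$$
Charge each evaluation in (c) to the first LM step of its call. Each step is charged at most $K$ times. Since $2^K\le32h$ and $\beta K/4=\sqrt K/(52\kappa)$, this gives the first term.

In Step 2, each step multiplies $f$ by at most $1-1/(4\kappa^2)$, by Lemma 1. This gives the second term. □

## 3. The Hard Function

Let $K$ now be any integer above a sufficiently large absolute constant, and let $1\le q\le\sqrt K$ be an integer. Put
$$T=2^K,\quad \gamma=\frac q{\sqrt K},\quad M=\sum_{\ell=1}^q4^{\ell+1},\quad \epsilon=K^{-2},\quad \rho=K^{-3},\quad \alpha=10^{-4}.$$
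We work with points $x=(y,z)\in\mathbf R\times\mathbf R^T$. The vectors $z_{>k}$, $z_{\ge k}$, $z_{\le k}$ and $z_S$ keep the indicated coordinates of $z$ and have zeros elsewhere. Positive parts $z^+$, negative parts $z^-$ and inequalities are taken coordinatewise. The coordinate vectors are $e_1,\dots,e_T$.

For $t\in\mathbf R^q$ and $0\le k<T$, define
$$E_\ell(t,k)=4^{\ell+1}(t_\ell-k)^+,\qquad v(t)=\sum_\ell4^{\ell+1}t_\ell,$$
$$\nu_k(t)=\max_{\emptyset\ne S\subseteq\{1,\dots,q\}}\frac{\sum_{\ell\in S}E_\ell(t,k)}{2-1/|S|+|S|/q},\qquad r_k(z)=\|(z_{>k}+e_{k+1})^+\|.$$
The function $\nu_k$ is convex and nondecreasing in $t$, and it is nonincreasing in $k$. The denominators lie in $[1,3]$, so
$$\tfrac13\sum_\ell E_\ell(t,k)\le\nu_k(t)\le\sum_\ell E_\ell(t,k). \tag{5}$$
If $\nu_{k+1}(t)>0$, then some $E_\ell(t,k)$ exceeds $16$. Hence
$$\nu_k(t)\le5\ \Longrightarrow\ \nu_{k'}(t)=0\quad\text{for all }k'>k. \tag{6}$$
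The function $r_k$ is nondecreasing and 1-Lipschitz, and
$$r_k(z)^2=1+2z_{k+1}+\|z_{>k}\|^2\qquad(z\ge0). \tag{7}$$

**Definition 1.** Let $\mathcal A$ be the set of $(y,z)$ for which some $t\in\mathbf R^q$, called a *witness*, satisfies
$$y\le\alpha v(t),\qquad \nu_k(t)\le r_k(z)\quad(0\le k<T).$$
Put $D(x)=\operatorname{dist}(x,\mathcal A)$ and
$$\Phi(y,z)=y-4D(y,z)-\|z^-\|.$$

The witnesses of a bounded set of points are bounded, so $\mathcal A$ is closed. It contains $0$ and is preserved by increasing $z$. Thus $D$ is nonincreasing in $z$, and a nearest point $(a,\zeta)\in\mathcal A$ to $(y,z)$ has $\zeta\ge z$. The function $\Phi$ is 6-Lipschitz, and $\Phi(0)=0$.

If $|z_T|\le1$ and $t$ is a witness for a nearest point, then (5) gives
$$v(t)\le MT+3r_{T-1}(\zeta)\le MT+3(2+D).$$
Since $y\le\alpha v(t)+D$, it follows that
$$\Phi(y,z)\le MT\qquad\text{if }|z_T|\le1. \tag{8}$$

The construction works as follows. Advancing all $q$ components of $t$ together raises $v$ at rate $q$. At most scales only a few components matter to $\nu_k$, so $z$ can keep up at speed $O(\sqrt K)$. The next two lemmas make this precise. Let $s_k(t)$ be the size of a maximizing set in the definition of $\nu_k(t)$.

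**Lemma 3.** *Fix $t$. Let $I$ be a set of indices $k$ such that the numbers $\nu_k(t)$ are positive and lie in distinct intervals $[2^j,2^{j+1})$. Then*
$$\sum_{k\in I}s_k(t)^2\le C(|I|+q^2).$$

*Proof.* Fix $k\in I$ with $s=s_k(t)\ge32$; the other indices contribute at most $C|I|$. Write $\nu=\nu_k(t)$ and $E_\ell=E_\ell(t,k)$, and let $S$ be the maximizing set. Comparing $S$ with $S\setminus\{\ell\}$ gives
$$E_\ell\ge\nu\max\{1/s^2,\,1/q\}\qquad(\ell\in S). \tag{9}$$

Let $\ell^*$ be the largest index with $E_{\ell^*}>0$. For $\ell<q$, put $\bar t_\ell=\max_{i>\ell}t_i$ and $b_\ell=4^{\ell+1}(t_\ell-\bar t_\ell)$. These numbers do not depend on $k$. If $\ell<\ell^*$ and $E_\ell>0$, then
$$E_\ell=b_\ell+4^{\ell+1}(\bar t_\ell-k),\qquad \bar t_\ell>k.$$
Call such an $\ell$ a *leader* if $b_\ell\ge E_\ell/2$. A leader satisfies $b_\ell\le E_\ell\le2b_\ell$. If $\ell$ is not a leader, an index $i>\ell$ with $t_i=\bar t_\ell$ satisfies
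$$E_\ell\le2\cdot4^{\ell-i}E_i\le2^{\ell-i}E_i.$$
By iteration, every $\ell\in S$ can be assigned to an index $i\ge\ell$, which is a leader or $\ell^*$, such that $E_\ell\le2^{\ell-i}E_i$.

By (5) and (9), at most $1+\log_2(3s^2)\le s/2$ members of $S$ are assigned to $\ell^*$. Put $X_i=qE_i/\nu$. A leader $i$ receives members only if $X_i\ge1$, and then it receives at most $1+\log_2X_i\le4X_i^{1/4}$ of them. Sum over these leaders and use $\sum X_i\le3q$:
$$s^2\le64\Big(\sum X_i^{1/4}\Big)^2\le192\,q\sum X_i^{-1/2}. \tag{10}$$

If $\nu\in[2^j,2^{j+1})$, then $X_i$ lies between $qb_i2^{-j-1}$ and $qb_i2^{1-j}$. For a fixed $i$, the terms $X_i^{-1/2}$ with $X_i\ge1$ are therefore dominated by a geometric series in $j$ with sum at most $7$. Summing (10) over $k$ proves the lemma. □

**Lemma 4.** *Let $\bar z\ge0$ satisfy $\bar z_{>p}=0$, and let $k_0\le p$ be the least index with $\|\bar z_{>k_0}\|<1$. Suppose that $\zeta\ge\bar z$, $\|\zeta-\bar z\|\le1$ and $\nu_k(t)\le r_k(\zeta)$ for all $k$. Put $t^*_\ell=t_\ell+\epsilon4^{-\ell-1}$. Then there is $\omega\ge0$ with $\omega_{>p+1}=0$ and $\|\omega\|\le C\epsilon\sqrt K$ such that, for $0\le k<T$,*
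$$\nu_k(t^*)^2+\epsilon\le r_k(\zeta+\omega)^2\quad(k\le k_0),\qquad \nu_k(t^*)=0\quad(k>k_0).$$

*Proof.* Write $\nu_k=\nu_k(t^*)$, $s_k=s_k(t^*)$ and $r_k=r_k(\zeta)$. Each $E_\ell$ increases by at most $\epsilon$, so $\nu_k\le r_k+\epsilon s_k\le r_k+1$. Hence
$$(\nu_k^2-r_k^2)^+\le2\epsilon s_k\nu_k.$$
If $k_0<T$, then $r_{k_0}\le3$ and $\nu_{k_0}\le4$, and (6) gives the second claim. By (7), it remains to arrange
$$2\langle\bar z_{>k}+e_{k+1},\omega\rangle\ge\epsilon+(\nu_k^2-r_k^2)^+\qquad(k\le k_0). \tag{11}$$

For $k<k_0$, put $\tau_k=\|\bar z_{>k}\|\ge1$ and $n_k=\bar z_{>k}/\tau_k$. Let $V_j$ be the set of $k<k_0$ with $\nu_k>r_k$ and $2^j\le\nu_k<2^{j+1}$. Such indices satisfy $\tau_k<\nu_k\le4\tau_k$. The corresponding numbers $\nu_k$ exceed $1$ and differ by at most $MT$, so at most $CK$ sets $V_j$ are nonempty. For these sets, put $k(j)=\max V_j$ and $m_j=\max_{k\in V_j}s_k$. Define
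$$\omega=5\epsilon q\,e_{k_0+1}+\epsilon\,n_{k_0-1}+8\epsilon\sum_jm_jn_{k(j)},$$
omitting the first term if $k_0=T$ and the second if $k_0=0$.

The first term gives (11) for $k=k_0$. The second supplies the margin $\epsilon$ for every $k<k_0$. For $k\in V_j$, the $j$th summand contributes
$$16\epsilon m_j\tau_{k(j)}\ge2\epsilon m_j2^{j+1}\ge2\epsilon s_k\nu_k$$
to the left side of (11). Thus (11) holds.

For $j<j'$ we have $\langle n_{k(j)},n_{k(j')}\rangle=\tau_{k(j)}/\tau_{k(j')}\le8\cdot2^{j-j'}$. By Lemma 3,
$$\Big\|\sum_jm_jn_{k(j)}\Big\|^2\le17\sum_jm_j^2\le CK.$$
Since $q\le\sqrt K$, the bound on $\|\omega\|$ follows. □

The set $\mathcal A$ need not be convex. However, its part with $z\ge0$ is convex in the variables $(y,z_1^2,\dots,z_T^2)$. This controls its nearest points.

**Lemma 5.** *Let $\bar x=(y,\bar z)$ with $\bar z\ge0$ and $D=D(\bar x)>0$, and let $(a,\zeta)\in\mathcal A$ be a nearest point. Put*
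$$\xi=\zeta-\bar z,\qquad S=\{i:\xi_i\le\bar z_i\},\qquad w=(a-y,\xi_S)/D.$$
*Then the following hold.*

*(1) $3/4\le\|w\|^2\le1$.*

*(2) If $b=(a',\zeta')\in\mathcal A$ and $\zeta'\ge0$, then*
$$\langle b-\bar x,w\rangle\ge\tfrac34D-2\sqrt{\|b-\bar x\|^2-D^2}.$$

*Proof.* (1) Put $u=\|\xi-\xi_S\|$, so that $\|w\|^2=1-u^2/D^2$. Suppose that $u>D/2$. We construct a closer point of $\mathcal A$.

Let $t$ be a witness for $(a,\zeta)$. Put $\tilde z=\bar z+\xi_S$ and $U=\max\{u,1\}$. Outside $S$ we have $\zeta_i^2-\bar z_i^2\le3\xi_i^2$. By (7),
$$r_k(\zeta)^2-r_k(\tilde z)^2\le3u^2+2u\le5uU. \tag{12}$$
Let $k_1\le T$ be the least index with $\|\tilde z_{>k_1}\|<50U$. Define
$$t'_\ell=t_\ell-\frac uU(t_\ell-k_1)^+,\qquad \hat z=\tilde z+\frac u{20}\,\frac{\tilde z_{\ge k_1}}{\|\tilde z_{\ge k_1}\|},$$
except that $t'=t$ if $k_1=T$, and $\hat z=\tilde z$ if $k_1=0$.

For $k<k_1$, passing from $\tilde z$ to $\hat z$ raises $r_k^2$ by at least $5uU$. By (12), $\nu_k(t')\le r_k(\zeta)\le r_k(\hat z)$.

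For $k\ge k_1$, we have $\nu_k(t')\le(1-u/U)r_k(\zeta)$. The right side is zero if $u\ge1$. If $u<1$, it is at most $r_k(\zeta)-u\le r_k(\hat z)$, because $r_k(\zeta)\ge1$.

Finally, if $k_1<T$, then (5) gives $v(t)-v(t')\le3(u/U)r_{k_1}(\zeta)\le156u$. Thus, in all cases, $(a-156\alpha u,\hat z)\in\mathcal A$. Its distance from $\bar x$ is at most
$$\sqrt{D^2-u^2}+156\alpha u+u/20<D,$$
a contradiction.

(2) Put $\mu_i=\sqrt{(\zeta_i^2+\zeta_i'^2)/2}$. By (7) and the convexity of $\nu_k^2$, the point $((a+a')/2,\mu)$ lies in $\mathcal A$, with the mean of two witnesses as a witness. Its squared distance from $\bar x$ is
$$\frac{D^2+\|b-\bar x\|^2}2-\frac{(a-a')^2}4-\sum_i\bar z_i(2\mu_i-\zeta_i-\zeta_i'),$$
and this is at least $D^2$. Every term of the sum is nonnegative. If $i\in S$ and $\zeta'_i<\zeta_i$, then $\zeta_i\le2\bar z_i$, and the term equals
$$\frac{\bar z_i(\zeta_i-\zeta_i')^2}{2\mu_i+\zeta_i+\zeta_i'}\ge\frac{(\zeta_i-\zeta_i')^2}8.$$
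Consequently,
$$(a-a')^2+\|((\zeta-\zeta')^+)_S\|^2\le4(\|b-\bar x\|^2-D^2).$$
We have $\langle(a,\zeta)-\bar x,w\rangle=D\|w\|^2$ and $\xi_S\ge0$. The claim now follows from (1) and the Cauchy–Schwarz inequality. □

**Lemma 6.** *There is an absolute constant $c_1>0$ with the following property. Let $x=(y,z)$ and $0\le p\le T$ satisfy $\|z_{>p}\|\le\rho$. Then there is $w$ with $\|w\|\le1$, whose $z$-coordinates beyond $p+1$ vanish, such that*
$$\liminf_{s\downarrow0}\frac{\Phi(x'+sw)-\Phi(x')}s\ge c_1\gamma\qquad\text{whenever }\|x'-x\|\le\rho.$$

*Proof.* In each case the $z$-part of $w$ will be nonnegative, so $\|z^-\|$ does not increase along $w$. Write $x'=(y',z')$.

*Case 1: $\|z^-\|\ge5\rho$.* Put $u=(z^-)_{\le p}$ and $w=(0,u/\|u\|)$. Then $\|u\|\ge4\rho$ and $\|z'^--u\|\le2\rho$. Along $w$, the norm $\|z'^-\|$ decreases at rate at least $1/3$, and $D$ does not increase.

In the remaining cases, put $\bar z=(z^+)_{\le p}$ and $\bar x=(y,\bar z)$, so that $\|x'-\bar x\|\le7\rho$. Let $(a,\zeta)$ and $b=(a',\zeta')$ be nearest points of $\mathcal A$ to $\bar x$ and $x'$, respectively.

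*Case 2: $D=D(\bar x)\ge\rho\sqrt K$.* Take $w$ from Lemma 5. Its $z$-coordinates vanish wherever those of $\bar z$ do. The point $(a',\zeta'^+)\in\mathcal A$ is within $7\rho$ of $b$ and within $D+14\rho$ of $\bar x$. By Lemma 5, for large $K$,
$$\langle b-x',w\rangle\ge\tfrac34D-2\sqrt{(D+14\rho)^2-D^2}-14\rho\ge\tfrac12\|b-x'\|>0.$$
Thus the distance to $\mathcal A$ decreases along $w$ at rate at least $1/2$. Hence $\Phi$ increases at rate at least $-1+4/2=1$.

*Case 3: $D(\bar x)<\rho\sqrt K$.* Let $t$ and $t'$ be witnesses for $(a,\zeta)$ and $b$. Take $k_0$, $t^*$ and $\omega$ from Lemma 4, and put
$$W=(\alpha q\epsilon,\omega),\qquad \Delta=(a,\zeta)+W-b.$$
Then $\|W\|\le C\epsilon\sqrt K$ and $\|\Delta-W\|\le C\rho\sqrt K$. In particular, $\|\Delta\|^2\le\epsilon$.

We claim that $b+s\Delta\in\mathcal A$ for $0\le s\le1$, with witness $t_s=(1-s)t'+st^*$. The condition on $y$ holds because $v(t^*)=v(t)+q\epsilon$. The function $r_k(z)^2-\|z\|^2$ is concave. So, for $k\le k_0$, Lemma 4 gives
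$$r_k\big((1-s)\zeta'+s(\zeta+\omega)\big)^2\ge(1-s)r_k(\zeta')^2+s\,r_k(\zeta+\omega)^2-s\epsilon\ge\nu_k(t_s)^2.$$
For $k>k_0$ we have $\nu_k(t^*)=0$. Also $\nu_k(t')=0$, by (6) and $r_{k_0}(\zeta')\le3$. This proves the claim.

It follows that $D(x'+sW)\le D(x')+Cs\rho\sqrt K$. Thus $\Phi$ increases along $W$ at rate at least $\alpha q\epsilon-C\rho\sqrt K\ge\alpha q\epsilon/2$. Take $w=W/\|W\|$. □

We now smooth $\Phi$ and hide its later coordinates.

**Lemma 7.** *There are $g\in C^1(\mathbf R^{T+1})$, $\eta_0\in(0,1)$ and $B<\infty$ with the following properties.*

*(1) $c\gamma\le\|\nabla g\|\le C$, and $\nabla g$ is Lipschitz with constant $L_g=CK^3/\gamma$.*

*(2) $|g(0)|\le1$, and $g(y,z)\le MT+1$ if $|z_T|\le1$.*

*(3) If $|z_i|<\eta_0$ for all $i>k$, then $g(y,z)=g(y,z_{\le k+1})$.*

*(4) $|g(x)-\langle\nabla g(x),x\rangle|\le B$ for all $x$.*

*Proof.* *Smoothing.* Put $\lambda=\rho/40$ and, following [16],
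$$\Phi_1(u)=\min_{u'}\Big\{\Phi(u')+\frac{\|u'-u\|^2}{4\lambda}\Big\},\qquad \Psi(x)=\max_u\Big\{\Phi_1(u)-\frac{\|u-x\|^2}{2\lambda}\Big\}.$$
Both functions are 6-Lipschitz, and $|\Psi-\Phi|\le36\lambda\le1$. The optimizers satisfy $\|u'-u\|\le24\lambda$ and $\|u-x\|\le12\lambda$.

The function $\Psi+\|x\|^2/(2\lambda)$ is convex. The function $\Psi-\|x\|^2/(2\lambda)$ is concave, being a partial maximum of a jointly concave function. Hence $\Psi$ is $C^1$ with a $(1/\lambda)$-Lipschitz gradient.

Let $x$ and $w$ be as in Lemma 6, and let $s>0$ be small. Let $u$ be the maximizer for $x$, and let $u'+sw$ be a minimizer for $u+sw$. Then $\|u'-x\|\le36\lambda<\rho$, so $\Phi(u'+sw)\ge\Phi(u')+c_1\gamma s$. It follows that $\Phi_1(u+sw)\ge\Phi_1(u)+c_1\gamma s$, and then $\Psi(x+sw)\ge\Psi(x)+c_1\gamma s$. Therefore
$$\langle\nabla\Psi(x),w\rangle\ge c_1\gamma. \tag{13}$$

*Cutoff.* Let $\delta<1$ be a small absolute multiple of $\gamma$. Put $\eta=\delta\rho/2$, $\eta_0=\eta/\sqrt T$ and $\hat z_i=(|z_i|-\eta_0)^+$. Fix a smooth $\chi:\mathbf R\to[0,1]$ with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Set $\chi_1=1$ and, for $i\ge2$,
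$$\tau_i^2=\delta^2\hat z_{i-1}^2+\|\hat z_{\ge i}\|^2,\qquad \chi_i=\chi(\tau_i^2/\eta^2).$$
Define $Z_i(z)=\chi_iz_i$ and $g(y,z)=\Psi(y,Z(z))$. Property (2) follows from (8) and $|Z_T|\le|z_T|$. Under the hypothesis of (3), we have $Z_i=0$ for $i\ge k+2$, and $\hat z$ is unchanged by truncation. This gives (3).

The gradient of $\chi_i$ is bounded by $C/\eta$ and has Lipschitz constant $C/\eta^2$. It vanishes near $z$ unless $\tau_i\le\eta$. The sum of $z_i^2$ over the indices with $\tau_i\le\eta$ is at most $4\eta^2$. The product rule therefore gives $\|Z'\|\le C$ and, almost everywhere, $\|Z''\|\le C/\eta$. This proves the upper bounds in (1).

For the lower bound, let $p$ be the least index with $\|\hat z_{>p}\|\le\rho/2$. Then $\|Z_{>p}\|\le\rho$, and $\tau_i>\eta$ for $2\le i\le p+1$. Let $w$ be the direction of Lemma 6 at $(y,Z(z))$, with $z$-part $w_z$. Then $Z'(z)w_z$ differs from $w_z$ only in coordinate $p+2$, if that coordinate exists, and by at most
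$$|z_{p+2}|\,|\partial\chi_{p+2}/\partial z_{p+1}|\le C\delta.$$
By (13), $\langle\nabla g,w\rangle\ge c_1\gamma-C\delta\ge c_1\gamma/2$.

*Scaling.* For (4), it suffices to show that $s\mapsto s\,g(x/s)$ is Lipschitz on $[1,2]$, uniformly in $x$. The set $s\mathcal A$ is defined like $\mathcal A$, with $t_\ell-k$ replaced by $t_\ell-sk$ and $e_{k+1}$ by $se_{k+1}$.

Change $s$ to $s'$ and lower every $t_\ell$ by $T|s-s'|$. The left side of each constraint $\nu_k\le r_k$ either becomes zero or falls by at least $16|s-s'|/3$. The right side falls by at most $|s-s'|$. Hence the Hausdorff distance between $s\mathcal A$ and $s'\mathcal A$ is at most $MT|s-s'|$. So $s\Phi(x/s)$ is uniformly Lipschitz in $s$.

The same holds for $s\Psi(x/s)$. Indeed, it is the double envelope of $s\Phi(\cdot/s)$ with parameter $s\lambda$, and its optimizers stay within bounded distance of $x$.

Finally, the $i$th entry of $Z(z)-Z'(z)z$ is $-z_i\langle\nabla\chi_i,z\rangle$. It is bounded, because $\nabla\chi_i\ne0$ forces all coordinates on which $\chi_i$ depends to be bounded. Thus $sZ(z/s)$ is also uniformly Lipschitz in $s$, and (4) follows. □

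## 4. Lower Complexity Bound

A *method* chooses each query point as a measurable function of the previous answers and a random seed. For the lower bound we allow each answer to be the germ of $F$ at the query point. This includes every derivative that exists there.

**Theorem 2.** *There are absolute constants $\kappa_0$ and $C$ with the following property. Let $\kappa\ge\kappa_0$ and $h\ge h_0(\kappa)$, and let $n$ be sufficiently large in terms of $h$ and $\kappa$. For every method there is $F:\mathbf R^n\to\mathbf R$ with*
$$F(0)=h,\qquad 1\le\|\nabla F\|\le\kappa,\qquad \|\nabla F(x)-\nabla F(x')\|\le\|x-x'\|,$$
*such that, with probability at least $0.99$, each of the first $h\exp(-C\sqrt{\ln h}/\kappa)$ query points satisfies $F>h/2$.*

*Proof.* Take $g$ from Lemma 7 and put $H=3MT$. For a matrix $U=[u_0,\dots,u_T]$ with orthonormal columns and a large $R$, define
$$s(x)=\sqrt{1+\|x\|^2/R^2},\qquad u(x)=U^Tx/s(x),\qquad F_U(x)=s(x)\big[H-g(u(x))\big].$$
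The column $u_0$ corresponds to the coordinate $y$.

*Regularity.* The map $u$ is 1-Lipschitz and $\|u\|\le R$. The gradient $\nabla s$ is bounded by $1/R$ and is $(1/R^2)$-Lipschitz. Moreover,
$$\nabla F_U=-U\nabla g(u)+\big[H-g(u)+\langle\nabla g(u),u\rangle\big]\nabla s.$$
The bracket is bounded by $H+B$, and on $\|u\|\le R$ it is Lipschitz with constant $RL_g$. Fix $R$ large, independently of $n$ and $U$. Then there are $\sigma=c\gamma$ and an absolute constant $C_1$ such that
$$\sigma\le\|\nabla F_U\|\le C_1\sigma/\gamma,$$
and $\nabla F_U$ is $3L_g$-Lipschitz. By Lemma 7(2), $F_U(0)=H-g(0)\le3MT+1$, and
$$|\langle u_T,x/s(x)\rangle|\le1\ \Longrightarrow\ F_U(x)\ge2MT-1>F_U(0)/2. \tag{14}$$

*Hiding the coordinates.* Choose $U$ uniformly at random. Consider an auxiliary run with queries $x_0,\dots,x_{T-1}$. In this run, $x_k$ is answered using $F_U$ with the columns $u_i$, $i>k+1$, replaced by zero. Then $x_k$ depends only on the seed and on $u_0,\dots,u_k$.

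Given these, each $u_i$ with $i>k$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. By Chebyshev's inequality and a union bound, the event
$$|\langle u_i,x_k/s(x_k)\rangle|<\eta_0\qquad\text{for all }0\le k<i\le T$$
has probability at least $1-T^2R^2/(\eta_0^2(n-T))$. This exceeds $0.99$ for large $n$.

On this event, Lemma 7(3) shows that every auxiliary answer is the true germ of $F_U$. The two runs therefore coincide, and (14) applies to all $T$ queries. By averaging, some fixed $U$ has the same property with probability at least $0.99$ over the seed.

*Choice of parameters.* Put $\kappa_0=2C_1$ and $q=\lceil C_1\sqrt K/\kappa\rceil$. For large $K$ we have $q\le\sqrt K$ and $C_1/\gamma\le\kappa$. Also,
$$3L_gF_U(0)/\sigma^2\le h_K:=C_2\,\kappa^3K^3\,4^q\,2^K,$$
where $C_2\ge1$ is absolute. Let $K$ be the largest integer with $h_K\le h$. Since $h_{K+1}\le64h_K$ and $K\le\log_2h$, for $h\ge h_0(\kappa)$ we obtain
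$$T=2^K\ge h\exp(-C\sqrt{\ln h}/\kappa).$$
Finally, put $L=h\sigma^2/F_U(0)\ge3L_g$ and $F(x)=(L/\sigma^2)F_U(\sigma x/L)$. This rescaling does not depend on $U$, so the preceding argument applies to $F$. □

The equation in Theorem 2 satisfies Assumption 1. Following the gradient flow shows that it also satisfies the global error bound $\operatorname{dist}(x,X^*)\le|F(x)|$, where $X^*$ is its solution set. Appending zero equations makes it a square system with the same properties. In particular, Theorem 2 applies to the algorithm of [7] for every choice of its parameters.

Let $\mathcal N_{\rm det}(h,\kappa)$ be the least number of evaluations within which a deterministic method completes the global phase, in all dimensions, on every system satisfying Assumption 1 with the given $h$ and $\kappa$. The method may use $\sigma$, $L_1$ and $L_2$. Define $\mathcal N_{\rm ran}(h,\kappa)$ in the same way for randomized methods with success probability at least $1/2$.

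**Theorem 3.** *For $\kappa\ge\kappa_0$ and $h\ge h_0(\kappa)$,*
$$h\exp\Big(-\frac{C\sqrt{\ln h}}\kappa\Big)\le\mathcal N_{\rm ran}(h,\kappa)\le\mathcal N_{\rm det}(h,\kappa)\le h\exp\Big(-\frac{\sqrt{\ln h}}{53\kappa}\Big).$$

*Proof.* The first inequality follows from Theorem 2, since $h/2>1$. The last follows from Theorem 1 after increasing $h_0(\kappa)$. □

## 5. Conclusion

Under global Lipschitz conditions and gradient domination, with $\kappa\ge\kappa_0$ and $h$ large, the global phase costs $h\exp(-\Theta(\sqrt{\ln h}/\kappa))$ evaluations in the worst case over all dimensions. An extrapolated LM method attains this bound, and no damping rule, acceptance test or randomization improves its form.

The result is asymptotic, and we make no claim about the practical speed of Algorithm 1. The lower bound uses high dimension and a rank-one Jacobian. The range $1<\kappa<\kappa_0$ and the exact constant in the exponent are not settled here.
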